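# Minimax Regret for Decentralized Online Convex Optimization with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online convex optimization (D-OCO) with compressed communication, the best known regret bounds are $\tilde O(n\omega^{-1/2}\rho^{-1/4}\sqrt T)$ for convex losses and $\tilde O(n\omega^{-1}\rho^{-1/2}\log T)$ for strongly convex losses. Here $\omega$ is the compression ratio and $\rho$ is the spectral gap. We determine the minimax regret on every graph in terms of its diameter $D$, and find that it depends on the adversary. Against an adaptive adversary, the rates are $\Theta(n\sqrt{DT/\omega})$ and $\Theta(nD\omega^{-1}\log T)$. They are never worse than the known bounds, and are polynomially better on some graphs. Against an oblivious adversary, compression affects only lower-order terms: for every contractive compressor, the rates as $T\to\infty$ are $\Theta(n\sqrt{DT})$ and $\Theta(nD\log T)$. Thus the factors $\omega^{-1/2}$ and $\omega^{-1}$, which had been regarded as optimal, can be removed. For bandit feedback, we reduce the dependence on the horizon from $T^{3/4}$ to $\sqrt T$, up to logarithmic factors.

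## 1 Introduction

We study D-OCO when all messages pass through a compressor. There are $n\ge2$ learners on the vertices of a connected graph. In round $t$, learner $i$ plays a point $x_i(t)$ of a convex set $\mathcal K\subseteq\mathbb R^d$, receives a convex function $f_{t,i}$, and broadcasts one compressed vector to its neighbors. With $f_t=\sum_j f_{t,j}$, its regret is
$$R_{T,i}=\sum_{t=1}^T f_t(x_i(t))-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

Zhou et al. (2026) combined follow-the-regularized-leader (FTRL) with compressed gossip. This gave a simple proof of the full-information bounds of Yang et al. (2026a), and better bounds for bandit feedback. Yang et al. (2026b) then accelerated the gossip step. Their bounds match the lower bounds stated by Yang et al. (2026a) up to logarithmic factors in $n$ and $1/\rho$.

These results leave open the exact rate on a given graph, and whether compression must multiply the regret when the losses are fixed in advance. We answer both questions, and also improve the bandit rate.

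1. For adaptive adversaries, we obtain $O(n\sqrt{DT/\omega})$ and $O(nD\omega^{-1}\log T)$, with matching lower bounds on every graph. Since $D=O(\rho^{-1/2}\log n)$, this implies the earlier upper bounds.
2. Our main result, Theorem 3.12, concerns oblivious adversaries. It removes $\omega$ from the leading term, without smoothness assumptions or shared randomness. The leading term is optimal even for exact communication.
3. For bandit feedback, we obtain regret of order $\sqrt T$, at the price of a larger power of $d$.

The main result rests on a simple idea. The network slowly draws two points from an exponential-weights distribution. It then uses fast one-bit messages to bias each learner toward the point that is currently doing better. The expected gain from this bias cancels the cost of the slow updates.

**Table 1.** Orders of the expected regret. The dependence on $d$ is omitted in the bandit rows. Lower-order terms are as $T\to\infty$.

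| Setting | Reference | Convex | Strongly convex |
|---|---|---|---|
| Full information | Zhou et al. (2026) | $n\omega^{-1/2}\rho^{-1}\sqrt{T\log n}$ | $n\omega^{-1}\rho^{-2}\log n\log T$ |
| Full information | Yang et al. (2026b) | $n\omega^{-1/2}\rho^{-1/4}\sqrt{T\log n\log\frac2\rho}$ | $n\omega^{-1}\rho^{-1/2}\log n\log\frac2\rho\log T$ |
| Full information, adaptive | Corollary 3.8 | $n\sqrt{DT/\omega}$ | $nD\omega^{-1}\log T$ |
| Full information, oblivious | Theorem 3.12 | $n\sqrt{DT}+\mathrm{polylog}\,T$ | $nD\log T+O(\log\log T)$ |
| Bandit | Zhou et al. (2026) | $nT^{3/4}$ | $nT^{2/3}(\log T)^{1/3}$ |
| Bandit | Theorem 3.13 | $n\sqrt{DT/\omega}\,\mathrm{polylog}(nT)$ | same as convex |

## 2 Related work

### 2.1 The standard D-OCO

The first algorithms are due to Yan et al. (2013) and Hosseini et al. (2013). Wan et al. (2025) obtained $O(n\rho^{-1/4}\sqrt{T\log n})$ and $O(n\rho^{-1/2}\log n\log T)$ using blocked FTRL and accelerated gossip, with nearly matching lower bounds on cycles. Our first algorithm keeps their decision rule.

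Spanning trees are a known alternative to gossip in offline optimization (Scaman et al., 2017; Vogels et al., 2021). Van der Hoeven et al. (2022) give diameter-dependent bounds with bit constraints for a different notion of regret, in which one learner is active per round. Qiu et al. (2026) treat distributed adversarial bandits by a black-box reduction, and our bandit result is in that spirit.

### 2.2 Compressed communication

Difference compression (Tang et al., 2018) underlies Choco-Gossip (Koloskova et al., 2019), which Tu et al. (2022) and Cao and Başar (2023) applied to D-OCO. Both papers of Yang et al. (2026a,b) use the repeated compressor of Huang et al. (2022). We use these two techniques as well. From Zhou et al. (2026) we take the idea of tracking the cumulative dual variable while keeping the compression state between blocks.

Our second algorithm is related to lazy online learning, where an oblivious adversary allows rare switches at little cost (Kalai and Vempala, 2005; Sherman and Koren, 2021). Agarwal et al. (2024) use strongly log-concave exponential weights for that purpose. A lazy learner sees each loss immediately, whereas no learner here sees the global loss. For stochastic multi-armed bandits, Hanna et al. (2024) show that action erasures have an additive cost. We also use the interleaving of independent copies due to Weinberger and Ordentlich (2002).

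## 3 Main results

We state the assumptions, then three algorithms, and then the lower bounds. Proofs are in the appendices.

### 3.1 Assumptions

Norms are Euclidean, $\mathcal B$ is the unit ball, and $T\ge2$.

**Assumption 3.1.** The graph is fixed, undirected and connected, with diameter $D$.

**Assumption 3.2.** The compressor satisfies $\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2$ for all $x$, where $\omega\in(0,1]$. Its randomness is fresh in each round, and may be correlated across learners.

**Assumption 3.3.** The set $\mathcal K$ is closed and convex, with $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$.

**Assumption 3.4.** Each $f_{t,i}$ is $G$-Lipschitz and $\alpha$-strongly convex on $\mathcal K$, where $\alpha\ge0$. We write $\nabla f_{t,i}$ for a subgradient of norm at most $G$.

**Assumption 3.5** (used only where stated). The adversary is oblivious, meaning that all losses are fixed before the game.

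**Remark.** Without Assumption 3.5, the losses may depend on all earlier events, including the compressor's randomness. Assumption 3.4 implies $\alpha\|x-y\|\le2G$ on $\mathcal K$, so we may assume $\alpha R\le2G$.

Our algorithms use a breadth-first spanning tree, fixed in advance, in place of a gossip matrix. Let $H\le D$ be its height. Learner $i$ knows $H$, its depth $\delta_i$, its parent, its children, and the sizes $n_j$ of their subtrees. Its own subtree has size $n_i$.

### 3.2 Algorithm for the full-information setting with an adaptive adversary

We first average input vectors $c_1,\dots,c_n$ over the tree. Learner $i$ has two registers, $u_i$ and $w_i$, of which its tree neighbors keep copies.

> **Algorithm 1: Relay.** Repeat the following sweep $J$ times, in parallel for all $i$.
> 1. Fix the target of $u_i$ as $(c_i+\sum_{j\text{ child of }i}n_ju_j)/n_i$.
> 2. Fix the target of $w_i$ as $w_{\mathrm{parent}(i)}$, or as $u_i$ if $i$ is the root.
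> 3. For each of the two registers, repeat $\lceil4/\omega\rceil$ times: broadcast $Q(\text{target}-\text{register})$ and add this message to the register.

The *ideal value* of $u_i$ is the average input in the subtree of $i$. The ideal value of $w_i$ is the average of all inputs. Let $e^J$ be the largest root-mean-square distance between a register and its ideal value after $J$ sweeps. The inputs and initial registers may be random.

**Lemma 3.6.** Under Assumptions 3.1 and 3.2, $e^J\le2^{4H+2-J}e^0$.

The error is therefore halved in $K:=2\lceil4/\omega\rceil(4H+3)\le70D/\omega$ rounds. No logarithm appears, because each transmission needs only constant relative accuracy.

> **Algorithm 2: Tree-FTGL.** The parameters are $h$ and a block size $L\ge K$. Set all registers and all $x_i(1)$ to zero. In block $b=1,2,\dots$, with set of rounds $\mathcal T_b$, learner $i$ does the following.
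> 1. Play $x_i(b)$, and compute $d_i(b)=\sum_{t\in\mathcal T_b}(\nabla f_{t,i}(x_i(b))-\alpha x_i(b))$.
> 2. Meanwhile, run $4H+3$ sweeps of Relay with $c_i=\sum_{a<b}d_i(a)$, without resetting the registers. Let $z_i(b)$ be the final value of $w_i$.
> 3. Set $x_i(b+1)=\arg\min_{x\in\mathcal K}\ \langle z_i(b),x\rangle+\frac{(b-1)L\alpha+2h}2\|x\|^2$.

**Theorem 3.7.** Under Assumptions 3.1–3.4, for $h>0$ with $h\ge\alpha L$, Algorithm 2 gives every learner
$$\mathbb E R_{T,i}\le nhR^2+2nGRL+\sum_{b=1}^{\lfloor T/L\rfloor}\frac{45nL^2G^2}{(b-2)L\alpha+2h}.$$

**Corollary 3.8.** If $\alpha=0$ and $h=5G\sqrt{LT}/R$, then $\mathbb ER_{T,i}\le12nGR\sqrt{LT}$. If $\alpha>0$ and $h=\alpha L$, then
$$\mathbb ER_{T,i}\le\frac{53nG^2L}{\alpha}\bigl(1+\ln(1+T/L)\bigr).$$
One may take $L=K\le70D/\omega$. For Top-$k$, where $\omega=k/d$, a different averaging step allows $L=2(D+\lceil1/\omega\rceil)$.

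For comparison with earlier work, we use a standard estimate (cf. Chung et al., 1994).

**Lemma 3.9.** If the graph supports a symmetric, positive semidefinite, doubly stochastic matrix with spectral gap $\rho$, then $D\le\lceil\rho^{-1/2}\ln(2n)\rceil$.

**Remark.** Corollary 3.8 thus removes the factor $\log(1/\rho)$ of Yang et al. (2026b) on every graph. On a cycle, $D=O(\rho^{-1/2})$, so it also removes $\log n$. On a star, $D=2$ while every gossip matrix has $\rho=O(1/n)$. There the two bounds improve by factors of order at least $n^{1/4}$ and $n^{1/2}$.

### 3.3 Algorithm for the full-information setting with an oblivious adversary

With fixed losses, the expected regret depends only on the marginal law of each decision. An example shows why this helps.

Take two learners and $\mathcal K=[-1,1]$. Suppose that only learner 1 has nonzero losses, that these are linear, and that each message arrives with probability $\omega$. Learner 1 computes the Hedge iterates $x_t$ and sends $x_t+(x_{t+1}-x_t)/\omega$. This point is feasible once the learning rate is small compared with $\omega$. If learner 2 plays the last value it received, then by induction its expected decision is $x_t$. Its expected regret is therefore that of Hedge.

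To handle nonsmooth losses held by many learners, we need two communication tools. Assumption 3.2 implies that $Q(0)=0$ and that, for any fixed $v\ne0$,
$$p:=\Pr(Q(v)\ne0)\ge\omega.$$
We send a bit $\xi$ as $Q(\xi v)$, and read any nonzero message as 1. A zero always arrives correctly, and a one survives with probability $p$. The algorithm is given $v$ and $p$. For every deterministic compressor $p=1$, and the same holds for Rand-$k$ with $v=(1,\dots,1)$. Put $\Lambda=p^{-2H}$.

The first tool, which we call a *poll*, is fast and unbiased, but noisy.

**Lemma 3.10.** Suppose each learner $j$ holds $a_j\in[0,1]$. In $2H$ rounds, every learner $i$ can obtain $\hat a_i\in[0,\Lambda]$ with $\mathbb E\hat a_i=\frac1n\sum_ja_j$.

The second tool is slow and accurate. Let $\pi:\mathcal K\to\mathcal K$ round to a grid of spacing $R/(dT)$ and then project onto $\mathcal K$, so that $\|\pi x-x\|\le R/T$.

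**Lemma 3.11.** There is an even integer $L\ge\max\{8H,\ln T\}$, with
$$L\le Hp^{-1}\,\mathrm{poly}(d,\ln(nTR/r)),$$
for which the following holds. Suppose each learner $j$ holds a convex $(2dT/R)$-Lipschitz function $V_j$ on $\mathcal K$. Let $X,X'$ be independent, with density proportional to $\exp(-\frac1n\sum_jV_j)$ on $\mathcal K$. In $L/2$ rounds, each learner can obtain a pair in $\mathcal K^2$. The joint law of these pairs is within total variation $1/T$ of the law in which every learner holds $(\pi X,\pi X')$.

Fix this $L$. Blocks 1 and 2 have an even length $T_0\ge L$. Later blocks have length $L$, except that the last may be shorter. Define
$$\bar f_t=\frac{f_t}n,\qquad F_b=\sum_{t\in\mathcal T_b}\bar f_t,\qquad \Phi_b(x)=h\|x\|^2+\sum_{a<b,\ a\equiv b\ (\mathrm{mod}\ 2)}F_a(x).$$
Let $\mu_b$ have density proportional to $e^{-\beta\Phi_b}$ on $\mathcal K$. It depends only on blocks up to $b-2$, so it can be sampled during block $b-1$.

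> **Algorithm 3: Pairwise exponential weights.** The parameters are $h,\beta,T_0$. Put $\nu=1/(16\beta LG\Lambda)$.
>
> In each of blocks 1 and 2, run a fresh copy of Algorithm 2 with block size $2K$. Tune it as in Corollary 3.8, and let it communicate only in odd rounds. For each block $b\ge3$:
> 1. In the last $L/2$ even rounds of block $b-1$, apply Lemma 3.11 to $\mu_b$. Learner $j$ obtains $(y_j,y_j')$.
> 2. During block $b$, learner $j$ maintains the sum $S_j$ of $f_{t,j}(y_j)-f_{t,j}(y_j')$ over the completed rounds of the block.
> 3. In the odd rounds of block $b$, run polls one after another. At the start of each poll, set $a_j=\frac12+8\beta\Lambda S_j$ if $\|y_j-y_j'\|\le\nu$, and $a_j=\frac12$ otherwise.
> 4. In every round, learner $i$ plays $y_i$ with probability $\frac12-\frac{2\hat a_i-1}{4\Lambda}$, and otherwise plays $y_i'$. Here $\hat a_i$ comes from the last completed poll of the block, and is initially $\frac12$.

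The choice of $\nu$ ensures $a_j\in[0,1]$. The probability in step 4 lies in $[0,1]$ because $\hat a_i\in[0,\Lambda]$. We use the following parameters.

- If $\alpha=0$, take $h=G\sqrt{32HT}/R$, $\beta=1/(64LGR\Lambda)$ and $T_0=L$.
- If $\alpha>0$, take $h=0$, $\beta=d\alpha/G^2$ and $T_0=2\lceil2^{14}dL^2\Lambda^2(4dL+\ln T)\rceil$.

**Theorem 3.12.** Under Assumptions 3.1–3.5, there is a quantity
$$\Gamma=D\,p^{-2D-1}\,\mathrm{poly}(d,\ln(nTR/r)),$$
with a universal polynomial, such that Algorithm 3 gives every learner
$$\mathbb ER_{T,i}\le23\,nGR\sqrt{DT}+nGR\,\Gamma\qquad\text{if }\alpha=0,$$
$$\mathbb ER_{T,i}\le\frac{nG^2D}\alpha\left(258\ln T+O\Bigl(\frac{\ln\Gamma}\omega\Bigr)\right)\qquad\text{if }\alpha>0.$$

**Remark.** The leading terms depend on neither the compressor nor the dimension. When $p=1$, the overhead $\Gamma$ is polynomial. When $p<1$, it is exponential in $D$, and Theorem 3.14(c) shows that this is unavoidable for convex losses.

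The polynomial has high degree, so the gain appears only for long horizons. Algorithm 3 also evaluates past local losses at new points. The full-information protocol allows this, but it requires more memory than Algorithm 2.

### 3.4 Algorithm for the bandit setting

Now learner $i$ observes only $f_{t,i}(x_i(t))$. As in Zhou et al. (2026), the adversary is oblivious and $|f_{t,i}|\le M$ on $\mathcal K$.

We use Theorem 1 of Fokkema et al. (2024). It concerns $N$ fixed convex losses from $\mathcal K$ to $[0,1]$, observed with noise $\varepsilon$ that conditionally satisfies $\mathbb E\varepsilon=0$ and $\mathbb Ee^{\varepsilon^2}\le2$. It provides an algorithm $\mathcal A$ with regret at most $d^{3.5}\sqrt N\,\mathrm{polylog}(N,d,1/\delta)$ with probability $1-\delta$. We take $\delta=1/T$.

> **Algorithm 4.** Put $\epsilon=M/((M+nGR)T^2)$, $J=4H+2+\lceil\log_2(1/\epsilon)\rceil$ and $L=4\lceil4/\omega\rceil J$. The root runs one copy of $\mathcal A$ for even blocks and one for odd blocks. Every call to Relay starts from zero and uses $J$ sweeps. Set $x_i(1)=0$. In block $b$:
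> 1. Each learner plays $x_i(b)$.
> 2. If $b\ge3$, use the first half of the block to run Relay on the learners' mean losses in block $b-1$, placed in the first coordinate. Let $\hat v_{b-1}$ be that coordinate of the root's output. The root draws $U_{b-1}$ uniformly from $[0,1]$, and feeds $\mathbf 1\{U_{b-1}\le(M+\hat v_{b-1})/(2M)\}$ to the copy for block $b-1$.
> 3. The copy for block $b+1$ proposes $X_{b+1}$. In the second half, run Relay with input $nX_{b+1}$ at the root and zero elsewhere. Let $x_i(b+1)$ be the projection of $w_i$ onto $\mathcal K$.

**Theorem 3.13.** Under Assumptions 3.1–3.5 and $|f_{t,i}|\le M$, Algorithm 4 gives every learner
$$\mathbb ER_{T,i}\le nMd^{3.5}\sqrt{\frac{(D+\ln(1/\epsilon))T}{\omega}}\ \mathrm{polylog}(dT).$$

**Remark.** This improves the exponent of $T$ in both bandit bounds of Zhou et al. (2026). Their algorithm has a better dependence on $d$ and communicates in fewer rounds.

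### 3.5 Lower bounds

The *erasure compressor* returns $\chi_tx$ in round $t$. The $\chi_t$ are independent Bernoulli$(\omega)$ variables common to all learners. This compressor satisfies Assumption 3.2, with $p=\omega$.

**Theorem 3.14.** Let $\mathcal K=R\mathcal B$ and $\kappa=\lceil D/2\rceil$. Every connected graph has a learner $i$ for which the following statements hold against every algorithm.

(a) With the erasure compressor and $T\ge\kappa/\omega$, an adaptive adversary can force
$$\mathbb ER_{T,i}\ge\frac{nGR}4\sqrt{\frac{\kappa T}\omega}$$
using linear losses. Using $\alpha$-strongly convex losses with $G=2\alpha R$, it can force
$$\mathbb ER_{T,i}\ge\frac{nG^2\kappa}{48\alpha\omega}\ln\Bigl(1+\frac{\omega T}{2\kappa}\Bigr).$$

(b) With any compressor and $T\ge\kappa$, an oblivious adversary can force both bounds with $\omega$ replaced by 1.

(c) With the erasure compressor, let $\ell$ be a positive integer such that $\ell\le T\le\frac\ell{16}\bigl(\frac{\kappa}{e\omega\ell}\bigr)^{2\kappa}$. Then an oblivious adversary can force $\mathbb ER_{T,i}\ge nGR\sqrt{\ell T}/8$ using linear losses.

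**Remark.** Parts (a) and (b) match Corollary 3.8 and the leading terms of Theorem 3.12 up to constants. Here minimax regret refers to the worst learner and, in (a), to the worst compressor with ratio $\omega$.

Yang et al. (2026a) state their lower bounds for a sequence of losses on a cycle. If that sequence is understood to be fixed before the compressor's randomness is drawn, Theorem 3.12 shows that the bounds cannot hold for small $\omega$ and large $T$. Part (a) confirms their rates for adaptive adversaries. Part (c), with $\ell=\lfloor\kappa/(8\omega)\rfloor\ge1$, confirms their convex rate for oblivious adversaries up to horizons exponential in $D$.

## 4 Conclusion and future work

The minimax regret of D-OCO with compressed communication is governed by the diameter. For the worst compressor and an adaptive adversary, the effective delay is $D/\omega$. For an oblivious adversary and a long horizon, it is $D$.

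Several questions remain. Algorithm 3 establishes a rate but is not practical, and we report no experiments. It would be useful to have a gradient-based version with a small overhead, and to know whether a similar bound holds with high probability. We also do not know the optimal dependence on $d$ and $\omega$ under bandit feedback, or how to treat changing graphs.

## References

- Agarwal, Kale, Singh, Thakurta (2024). Improved differentially private and lazy online convex optimization. ICML.
- Bobkov, Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal.
- Cao, Başar (2023). Decentralized online convex optimization with compressed communications. Automatica.
- Chung, Faber, Manteuffel (1994). An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math.
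- Dadush (2011). A $O(1/\epsilon^2)^n$-time sieving algorithm for approximate integer programming. arXiv:1109.2477.
- Dyer, Frieze, Kannan (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. JACM.
- Fokkema, van der Hoeven, Lattimore, Mayo (2024). Online Newton method for bandit convex optimisation. arXiv:2406.06506.
- Grötschel, Lovász, Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Hanna, Karakas, Yang, Fragouli (2024). Learning for bandits under action erasures. arXiv:2406.18072.
- Hosseini, Chapman, Mesbahi (2013). Online distributed optimization via dual averaging. CDC.
- Huang, Chen, Yin, Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS.
- Kalai, Vempala (2005). Efficient algorithms for online decision problems. JCSS.
- Koloskova, Stich, Jaggi (2019). Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML.
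- Qiu, Zhang, Cesa-Bianchi (2026). Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404.
- Scaman, Bach, Bubeck, Lee, Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML.
- Sherman, Koren (2021). Lazy OCO: online convex optimization on a switching budget. arXiv:2102.03803.
- Tang, Gan, Zhang, Zhang, Liu (2018). Communication compression for decentralized training. NeurIPS.
- Tu et al. (2022). Distributed online convex optimization with compressed communication. NeurIPS.
- van der Hoeven, Hadiji, van Erven (2022). Distributed online learning for joint regret with communication constraints. arXiv:2102.07521.
- Vogels et al. (2021). RelaySum for decentralized deep learning on heterogeneous data. NeurIPS.
- Wan et al. (2025). Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173.
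- Weinberger, Ordentlich (2002). On delayed prediction of individual sequences. IEEE Trans. Inf. Theory.
- Yan, Sundaram, Vishwanathan, Qi (2013). Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. IEEE TKDE.
- Yang, Yang, Jiang, Zhang (2026a). Distributed online convex optimization with efficient communication: improved algorithm and lower bounds. arXiv:2601.04907.
- Yang, Yang, Jiang, Wan, Zhang (2026b). Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334.
- Zhou, Wang, Yao, Song, Wan (2026). Revisiting decentralized online convex optimization with compressed communication. arXiv:2607.01665.

## A Proof of Theorem 3.7

Throughout the appendices, $x^*$ minimizes $\sum_tf_t$ over $\mathcal K$. This proof follows the virtual-leader analysis of Wan et al. (2025).

For $t\in\mathcal T_b$, define
$$q_{t,j}(x)=\langle\nabla f_{t,j}(x_j(b)),x\rangle+\tfrac\alpha2\|x-x_j(b)\|^2,\qquad \ell_b=\frac1n\sum_j\sum_{t\in\mathcal T_b}q_{t,j}.$$
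On $\mathcal K$, these functions are $3G$-Lipschitz and $3LG$-Lipschitz, respectively. Let $\sigma_b=(b-1)L\alpha+2h$ and $\bar z(b)=\frac1n\sum_j\sum_{a<b}d_j(a)$. Let $\bar x(b)$ minimize $h\|x\|^2+\sum_{a<b}\ell_a$ over $\mathcal K$. Then $\bar x(b)$ is the projection of $-\bar z(b)/\sigma_b$, and $x_i(b+1)$ is the projection of $-z_i(b)/\sigma_b$.

Since $\|d_j(b)\|\le3LG$, every ideal value moves by at most $3LG$ between blocks. By Lemma 3.6, the register error $\varepsilon_b$ at the end of block $b$ satisfies $\varepsilon_b\le\frac12(\varepsilon_{b-1}+3LG)$, with $\varepsilon_1=0$. Hence
$$\mathbb E\|z_i(b)-\bar z(b)\|\le3LG.\tag{1}$$

Projection is nonexpansive, so $\mathbb E\|x_i(b+1)-\bar x(b)\|\le3LG/\sigma_b$. Strong convexity and the optimality conditions give $\|\bar x(b)-\bar x(b+1)\|\le3LG/\sigma_{b+1}$. Together with $x_i(1)=\bar x(1)=0$, these yield, for all $b\ge1$,
$$\mathbb E\|x_i(b)-\bar x(b+1)\|\le9LG/\sigma_{b-1}.\tag{2}$$

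Write $u=\bar x(b+1)$. For $t\in\mathcal T_b$, Assumption 3.4 gives
$$\begin{aligned}f_{t,j}(x_i(b))-f_{t,j}(x^*)&\le G\|x_i(b)-x_j(b)\|+q_{t,j}(x_j(b))-q_{t,j}(x^*)\\&\le G\|x_i(b)-u\|+4G\|x_j(b)-u\|+q_{t,j}(u)-q_{t,j}(x^*).\end{aligned}$$
Sum over $j$ and the complete blocks. On every sample path, the be-the-leader lemma (Kalai and Vempala, 2005) gives $\sum_b(\ell_b(\bar x(b+1))-\ell_b(x^*))\le hR^2$. By (2), the distance terms of block $b$ contribute at most $45nL^2G^2/\sigma_{b-1}$ in expectation. An incomplete last block costs at most $2nGRL$. ∎

## B Proof of Theorem 3.12

We use the following classical fact (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). Let $X$ have density proportional to $e^{-V}$ on a convex body, where $V$ is $\lambda$-strongly convex. Then every 1-Lipschitz function $g$ satisfies
$$\operatorname{Var}g(X)\le1/\lambda,\qquad\Pr(g(X)\ge\mathbb Eg(X)+s)\le e^{-\lambda s^2/2}\quad(s\ge0).\tag{3}$$

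Let $C_b=\sum_{t\in\mathcal T_b}\bar f_t(x_i(t))$, and let $\mathcal R_0=\sum_{b=1}^2(\mathbb EC_b-\min F_b)$ be the cost of the first two blocks. The trivial bound and Corollary 3.8 give, respectively,
$$\mathcal R_0\le4GRL\quad(\alpha=0),\qquad\mathcal R_0=O\Bigl(\frac{G^2D}{\alpha\omega}\ln T_0\Bigr)\quad(\alpha>0).\tag{4}$$
Choose the polynomial in $\Gamma$ so that $\Gamma\ge128dL\Lambda\ln T+4L+6$. Then $\ln T_0=O(\ln\Gamma)$, and (4) proves the theorem if $T\le2T_0$.

Assume from now on that $T>2T_0$, and put $\epsilon=R/T$. We need two checks on the parameters.

- The function $\beta\Phi_b$ is an average of local functions with Lipschitz constant at most $\beta(2hR+TG)\le2dT/R$. For $\alpha=0$ this uses $T\ge16H$, and for $\alpha>0$ it uses $\alpha R\le2G$. So Lemma 3.11 applies.
- We have $\nu=4R$ for $\alpha=0$, and $\nu\ge R/(32dL\Lambda)$ for $\alpha>0$. In both cases $\epsilon\le\nu/4$, and hence $\beta LG\epsilon\le1/64$.

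**Step 1: The gain from a fixed pair.** Fix $b\ge3$, and number its rounds $1,\dots,L_b$. Suppose all learners hold the same pair $(y,y')$, with $\|y-y'\|\le\nu$. Put $\Delta_t=\bar f_t(y)-\bar f_t(y')$ and $S(t)=\sum_{s\le t}\Delta_s$, with $\Delta_t=0$ for $t\le0$.

A poll occupies $4H$ rounds of the game. The result used in round $t$ therefore concerns $S(s_t)$ for a deterministic $s_t\in[t-8H,t-1]$, where $s_t=0$ before the first result. By Lemma 3.10, learner $i$ plays $y$ with probability $\frac12-4\beta S(s_t)$. The losses are fixed, so
$$\mathbb E[C_b\mid y,y']=\frac{F_b(y)+F_b(y')}2-4\beta\sum_t\Delta_tS(s_t).$$
Now $\sum_t\Delta_tS(t-1)=\frac12S(L_b)^2-\frac12\sum_t\Delta_t^2$. By Cauchy–Schwarz,
$$\sum_t|\Delta_t|\,|S(t-1)-S(s_t)|\le\sum_{l=1}^{8H-1}\sum_t|\Delta_t\Delta_{t-l}|\le(8H-1)\sum_t\Delta_t^2.$$
It follows that
$$\mathbb E[C_b\mid y,y']\le\frac{F_b(y)+F_b(y')}2-2\beta\bigl(F_b(y)-F_b(y')\bigr)^2\mathbf 1\{\|y-y'\|\le\nu\}+32\beta H\sum_t\Delta_t^2.\tag{5}$$
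This also holds when $\|y-y'\|>\nu$, because each point is then played with probability $\frac12$.

**Step 2: Averaging over the pair.** Let $X,X'$ be independent samples from $\mu_b$, and set $(y,y')=(\pi X,\pi X')$. Define
$$W=F_b(X)-F_b(X'),\qquad\mathcal E_b=\{\|X-X'\|\le\nu/2\}.$$
On $\mathcal E_b$ we have $\|y-y'\|\le\nu$. Since $\pi$ moves points by at most $\epsilon$,
$$2(F_b(y)-F_b(y'))^2\ge W^2-8L^2G^2\epsilon^2.$$
The function $\Phi_b$ is $\sigma_b$-strongly convex, where now $\sigma_b=2h+\alpha\sum_{a<b,\,a\equiv b}|\mathcal T_a|$. By (3),
$$\mathbb E\Delta_t^2\le4\operatorname{Var}\bar f_t(X)+8G^2\epsilon^2\le\frac{4G^2}{\beta\sigma_b}+8G^2\epsilon^2.$$

Substitute these estimates into (5). Because $8H\le L$, the terms involving $\epsilon$ total at most $LG\epsilon+40\beta L^2G^2\epsilon^2\le2GRL/T$. The variable $C_b$ lies in a fixed interval of length $2GRL$, so passing to the actual law of the pairs costs at most another $2GRL/T$. Thus
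$$\mathbb EC_b\le\mathbb EF_b(X)-\beta\,\mathbb E[W^2\mathbf 1_{\mathcal E_b}]+\frac{128HG^2L_b}{\sigma_b}+\frac{4GRL}T.\tag{6}$$

**Step 3: Cancelling the cost of blocking.** Let $Z_b=\int_{\mathcal K}e^{-\beta\Phi_b}$, and put
$$m_b=\frac1\beta\ln\frac{Z_b}{Z_{b+2}}=-\frac1\beta\ln\mathbb Ee^{-\beta F_b(X)}.$$
Jensen's inequality in $X'$ and the symmetry of $W$ give
$$\beta(\mathbb EF_b(X)-m_b)=\ln\mathbb Ee^{-\beta(F_b(X)-\mathbb EF_b(X'))}\le\ln\mathbb E\cosh(\beta W)\le\mathbb E[\cosh(\beta W)-1].$$
On $\mathcal E_b$ we have $|\beta W|\le1$, so $\cosh(\beta W)-1\le\beta^2W^2$. Everywhere, $|W|\le2LGR$. Hence
$$\mathbb EF_b(X)\le m_b+\beta\,\mathbb E[W^2\mathbf 1_{\mathcal E_b}]+\tau_b,\qquad\tau_b:=\frac{e^{2\beta LGR}}\beta\Pr(\mathcal E_b^c).\tag{7}$$
When (7) is substituted into (6), the two terms in $W^2$ cancel.

**Step 4: Telescoping.** Let $B$ be the last block. Then $\sum_{b=3}^Bm_b=\frac1\beta\ln\frac{Z_3Z_4}{Z_{B+1}Z_{B+2}}$, and
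$$Z_3Z_4\le\operatorname{vol}(\mathcal K)^2e^{-\beta(\min F_1+\min F_2)}.$$
On the set $(1-\frac1T)x^*+\frac1T\mathcal K$, every $\bar f_t$ is at most $\bar f_t(x^*)+2GR/T$. Integrating over this set gives
$$Z_{B+1}Z_{B+2}\ge\operatorname{vol}(\mathcal K)^2\,T^{-2d}\exp\Bigl(-\beta\Bigl(\sum_t\bar f_t(x^*)+2hR^2+2GR\Bigr)\Bigr).$$
There are at most $T/L$ blocks with $b\ge3$. Summing (6) and (7), we obtain
$$\frac{\mathbb ER_{T,i}}n\le\mathcal R_0+2hR^2+\frac{2d\ln T}\beta+6GR+\sum_{b=3}^B\Bigl(\frac{128HG^2L_b}{\sigma_b}+\tau_b\Bigr).\tag{8}$$

**Convex case.** Here $\nu=4R$, so $\tau_b=0$. Also $\sigma_b=2h$, and
$$2hR^2+64HG^2T/h=16\sqrt2\,GR\sqrt{HT}\le23GR\sqrt{DT}.$$
The remaining terms of (8) total at most $GR(4L+128dL\Lambda\ln T+6)\le GR\,\Gamma$.

**Strongly convex case.** Since $\sigma_b\ge\alpha L\lfloor(b-1)/2\rfloor$, we have $\sum_{b\ge3}L_b/\sigma_b\le2(1+\ln T)/\alpha$.

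To bound $\tau_b$, put $\lambda=\beta\sigma_b\ge\beta\alpha T_0$. Then
$$\lambda\nu^2\ge\frac{T_0}{256dL^2\Lambda^2}\ge128(4dL+\ln T).$$
Applying (3) to the coordinates gives $\mathbb E\|X-\mathbb EX\|\le\sqrt{d/\lambda}\le\nu/8$. The tail bound in (3) then gives
$$\Pr(\mathcal E_b^c)\le2\Pr(\|X-\mathbb EX\|>\nu/4)\le2e^{-\lambda\nu^2/128}\le2e^{-4dL}/T.$$
As $2\beta LGR\le4dL$, it follows that $\sum_b\tau_b\le2/\beta\le2G^2/\alpha$.

Finally, $2d\ln T/\beta=2G^2\ln T/\alpha$ and $6GR\le12G^2/\alpha$. The right side of (8) is therefore at most
$$\mathcal R_0+\frac{G^2}\alpha\bigl((256H+2)\ln T+256H+14\bigr).$$
Together with (4), this proves the theorem. ∎

## C Proof of Theorem 3.13

The bound is trivial if $T<L$, so assume $T\ge L$. For a complete block $b\ge2$, let $F_b=\frac1n\sum_{t\in\mathcal T_b}f_t$ and $\ell_b=(M+F_b/L)/(2M)$. This is a fixed convex function with values in $[0,1]$.

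The inputs of the two calls to Relay have norm at most $nR$ and $M$. Lemma 3.6 and Lipschitz continuity give
$$\mathbb E\|x_j(b)-X_b\|\le nR\epsilon,\qquad\mathbb E|\hat v_b-F_b(X_b)/L|\le(M+nGR)\epsilon=M/T^2.$$
The bit fed back for block $b$ thus differs from $\mathbf 1\{U_b\le\ell_b(X_b)\}$ with probability at most $1/(2T^2)$.

Consider an ideal run that always receives the latter bit, and uses the same $U_b$ and the same internal randomness. The two runs propose the same points with probability at least $1-1/(2T)$. In the ideal run, the noise is a centered Bernoulli variable, so $\mathbb Ee^{\varepsilon^2}\le1+(e-1)/4<2$. Each copy of $\mathcal A$ therefore has expected regret at most $d^{3.5}\sqrt{T/L}\,\mathrm{polylog}(dT)$ on its losses $\ell_b$.

We now bound $\mathbb ER_{T,i}/n$. Disagreement of the two runs contributes at most $M$. Replacing $X_b$ by $x_i(b)$ contributes at most $TGnR\epsilon\le M$. The first block and an incomplete last block contribute at most $4ML$. Hence
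$$\mathbb ER_{T,i}/n\le4Md^{3.5}\sqrt{LT}\,\mathrm{polylog}(dT)+4ML+2M.$$
The claim follows from $L\le\sqrt{LT}$ and $L=O((D+\ln(1/\epsilon))/\omega)$. ∎

## D Proof of Theorem 3.14

We adapt the repeated-loss constructions of Weinberger and Ordentlich (2002) and Wan et al. (2025). The use of erasures follows Huang et al. (2022) and Yang et al. (2026a).

Take two vertices at distance $D$. Every vertex is at distance at least $\kappa$ from one of them. So one of the two, called $i$, is at distance at least $\kappa$ from every vertex of a set $S$ with $|S|\ge n/2$. Fix a unit vector $u$.

**Part (a).** The adversary divides time into epochs. It ends an epoch after the $\kappa$-th round of that epoch with $\chi_t=1$. Round $t$ then belongs to an epoch $k(t)$ with
$$\mathbb Ek(t)\le1+\omega(t-1)/\kappa.$$
In epoch $k$, only the losses on $S$ depend on a random sign $s_k$. Information crosses at most one edge per successful round. Given $\chi$, the decisions of $i$ in epoch $k$ are therefore functions of $s_1,\dots,s_{k-1}$ and independent randomness.

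*Linear losses.* Take independent uniform signs. Put $f_{t,j}(x)=s_{k(t)}G\langle u,x\rangle$ on $S$, and zero elsewhere. Learner $i$ has expected global loss zero. Let $N_k$ be the epoch lengths, truncated at $T$. The inequalities of Khintchine, Cauchy–Schwarz and Jensen give
$$\mathbb ER_{T,i}=|S|GR\,\mathbb E\Bigl|\sum_kN_ks_k\Bigr|\ge|S|GR\,\mathbb E\frac T{\sqrt{2k(T)}}\ge\frac{|S|GR}2\sqrt{\frac{\kappa T}\omega}.$$

*Strongly convex losses.* Draw $\theta$ uniformly from $[-1,1]$, and then draw independent signs with mean $\theta$. Put $f_{t,j}(x)=\frac\alpha2\|x-s_{k(t)}Ru\|^2$ on $S$, and $\frac\alpha2\|x\|^2$ elsewhere. With $\gamma=|S|/n\ge\frac12$, compare with the point $\gamma R\theta u$. The expected excess loss in round $t$ is $\frac{n\alpha}2\mathbb E\|x_i(t)-\gamma R\theta u\|^2$.

Under a uniform prior, the least mean squared error for a Bernoulli parameter from $m$ samples is $1/(6(m+2))$. For $\theta$, with $k-1$ samples, it is $2/(3(k+1))$. By Jensen's inequality,
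$$\mathbb ER_{T,i}\ge\frac{n\alpha R^2}{12}\sum_{t=1}^T\frac1{2+\omega(t-1)/\kappa}\ge\frac{nG^2\kappa}{48\alpha\omega}\ln\Bigl(1+\frac{\omega T}{2\kappa}\Bigr).$$

**Part (b).** Use fixed epochs of length $\kappa$. Information crosses at most one edge per round, so both arguments apply with $\omega=1$. The losses are drawn before the game, and some realization attains the expected bound.

**Part (c).** Use the linear losses with fixed epochs of length $\ell$. There are at most $2T/\ell$ epochs, so the best point has expected loss at most $-|S|GR\sqrt{\ell T}/2$.

A decision of $i$ can depend on the current sign only after $\kappa$ successful rounds in the epoch. This event has probability at most $\binom\ell\kappa\omega^\kappa\le(e\omega\ell/\kappa)^\kappa$. Thus
$$\mathbb ER_{T,i}\ge|S|GR\Bigl(\tfrac12\sqrt{\ell T}-T(e\omega\ell/\kappa)^\kappa\Bigr)\ge\frac{nGR}8\sqrt{\ell T}.\qquad∎$$

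## E Proof of Lemmas 3.6, 3.9 and 3.10

**Lemma 3.6.** Give $u_i$ the level $H-\delta_i+1$, and give $w_i$ the level $H+2+\delta_i$. Levels range from 1 to $2H+2$. Each target is a convex combination of inputs and registers of lower level. The ideal values satisfy the same relations.

Measure distances in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. Let $E_k$ be the maximum over registers of $4^{-\text{level}}$ times the error after $k$ sweeps. Consider a register of level $l$ in the next sweep. Its target is within $4^{l-1}E_k$ of its ideal value, and hence within $(4^{l-1}+4^l)E_k$ of the register.

Step 3 multiplies the latter distance by at most $(1-\omega)^{2/\omega}\le e^{-2}<\frac15$. The new error is thus at most
$$4^{l-1}E_k+\tfrac15(4^{l-1}+4^l)E_k=\tfrac12\,4^lE_k.$$
So $E_{k+1}\le E_k/2$. The claim follows from $E_0\le e^0/4$ and $e^J\le4^{2H+2}E_J$. ∎

**Lemma 3.9.** Let $A$ be the matrix and $k=\lceil\rho^{-1/2}\ln(2n)\rceil$. Put $P(x)=C_k(x+\rho)/C_k(1+\rho)$, where $C_k$ is the Chebyshev polynomial of degree $k$. Since $\cosh\sqrt\rho\le1+\rho$, we have $C_k(1+\rho)>e^{k\sqrt\rho}/2\ge n$.

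The nontrivial eigenvalues of $A$ lie in $[0,1-\rho]$, so $\|P(A)-\mathbf 1\mathbf 1^\top/n\|<1/n$. Every entry of $P(A)$ is then positive. As $P$ has degree $k$, this forces $D\le k$. ∎

**Lemma 3.10.** Process the levels of the tree from the deepest to the root. Learner $i$ selects itself with probability $1/n_i$, and child $j$ with probability $n_j/n_i$. If it selects itself, it draws $\xi_i\sim\mathrm{Bernoulli}(p^{H-\delta_i}a_i)$. Otherwise, $\xi_i$ is the bit received from the selected child. Each learner other than the root sends $\xi_i$ to its parent. By induction,
$$\mathbb E\xi_i=\frac{p^{H-\delta_i}}{n_i}\sum_{j\text{ in the subtree of }i}a_j.$$
After $H$ rounds the root has its bit, which is relayed down the tree in $H$ more rounds. The bit $\zeta_i$ reaching learner $i$ has mean $p^{H+\delta_i}\frac1n\sum_ja_j$. Set $\hat a_i=p^{-H-\delta_i}\zeta_i$. ∎

## F Proof of Lemma 3.11

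Polynomial-time log-concave sampling is classical. We give a reduction to uniform sampling to show that messages of finite precision suffice.

Consider a convex body with a known inscribed ball of radius $r'$ and an enclosing ball of radius $R'$. A *weak membership oracle* may err only within a requested distance of the boundary. We use two results.

- Given such an oracle and approximate function values, a convex function can be minimized over the body to accuracy $\eta$ in time polynomial in the input size and $\ln(1/\eta)$ (Grötschel et al., 1988, Theorem 4.3.13).
- Given such an oracle, one can sample within total variation $\eta$ of the uniform law in time polynomial in the dimension, $\ln(R'/r')$ and $\ln(1/\eta)$ (Dyer et al., 1991; see also Dadush, 2011, Section 2).

Rescale so that $R=1$, and put $\lambda=2dT$. Each learner subtracts $V_j(0)$ from its function. It then extends the function to $\mathbb R^d$ as $\inf_{y\in\mathcal K}(V_j(y)+\lambda\|x-y\|)$, which is convex and $\lambda$-Lipschitz. Let $V=\frac1n\sum_jV_j$, let $\mu\propto e^{-V}$ on $\mathcal K$, and put $\eta=1/(16T)$.

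**Step 1: Truncation.** Find $x_0\in\mathcal K$ with $V(x_0)\le\min_{\mathcal K}V+\frac12$. From an approximate value at $x_0$, choose a constant $c$ such that $U=V-c$ has $\min_{\mathcal K}U\in[0,1]$.

If $x_*$ minimizes $U$ on $\mathcal K$, then $U((x+x_*)/2)\le(U(x)+1)/2$. Hence $\int_{\mathcal K}e^{-U}\ge2^{-d}e^{-1/2}\int_{\mathcal K}e^{-U/2}$. For $w=\lceil2d+1+2\ln(1/\eta)\rceil$, this gives
$$\mu(U>w)\le2^de^{(1-w)/2}\le\eta.$$

**Step 2: Reduction to uniform sampling.** Put $m=w^2$, and define the convex body
$$\mathcal C=\{(x,y)\in\mathcal K\times\mathbb R^m:\ U(x)\le w,\ \|y\|\le1-U(x)/m\}.$$
It lies in the ball of radius 2. With $\theta=1/(4\lambda)$, it contains the ball of radius $\theta r$ around $((1-\theta)x_0,0)$, because $U\le2$ there.

Let $g_{\mathcal K}$ be the gauge of $\mathcal K$. Then $\mathcal C$ is the set where the convex function
$$\max\{g_{\mathcal K}(x)-1,\ U(x)-w,\ \|y\|+U(x)/m-1\}$$
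is nonpositive. This function is at most $-\theta$ at the center of the inscribed ball. By convexity, evaluating it to accuracy $s\le\theta/2$ decides membership except within distance $O(s/\theta)$ of the boundary. So approximate values of $V$ provide a weak membership oracle.

The $x$-marginal of the uniform law on $\mathcal C$ is proportional to $(1-U/m)^m$ on $\mathcal K\cap\{U\le w\}$. For $0\le U\le w$,
$$e^{-U-1}\le e^{-U-U^2/m}\le(1-U/m)^m\le e^{-U}.$$
Accept a sample with probability $e^{-U-1}/(1-U/m)^m\in[1/e,1]$. An accepted sample has law $\mu$ conditioned on $U\le w$.

Make $k=\lceil e\ln(1/\eta)\rceil$ trials, and output the first accepted sample, or $x_0$ if there is none. In each trial, sample to accuracy $\eta/k$ and evaluate $U$ to accuracy $\eta/k$. The acceptance probability is 1-Lipschitz in $U\in[0,w]$. Truncation, rejection of all trials, sampling error and evaluation error each contribute at most $\eta$. The output is therefore within total variation $1/(4T)$ of $\mu$.

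**Step 3: Running the sampler on the tree.** The number of queries to $V$, their bit lengths and the required bits of accuracy are all $\mathrm{poly}(d,\ln(T/r))$. The root runs the sampler twice.

For each query, the root sends the query point down the tree. Every learner rounds its local value to a common dyadic grid, and the rounded values are summed exactly up the tree. The sums need $O(\log n)$ additional bits. At the end, the root broadcasts the grid roundings of the two samples, and each learner projects them onto $\mathcal K$.

After padding, this is a fixed schedule of $N=H\,\mathrm{poly}(d,\ln(nT/r))$ slots, in each of which a learner sends at most one bit. Repeat each bit $\lceil p^{-1}\ln(2nNT)\rceil$ times, and decode 1 if any copy is nonzero. The probability of any decoding error is at most $1/(2T)$. Even then the schedule terminates, and the outputs lie in $\mathcal K$. Adding the two sampling errors gives total variation at most $1/T$. ∎

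## G Proof of Corollary 3.8

**Convex case.** If $T<L$, the regret is at most $2nGRT\le2nGR\sqrt{LT}$. Otherwise, the three terms in Theorem 3.7 are at most $5$, $2$ and $4.5$ times $nGR\sqrt{LT}$.

**Strongly convex case.** Since $\alpha R\le2G$, each of the first two terms is at most $4nG^2L/\alpha$. The third equals $\frac{45nG^2L}\alpha\sum_{b\le T/L}\frac1b$, and the sum is at most $1+\ln(1+T/L)$.

**Top-$k$.** This compressor is exact on $k$-sparse vectors. Split the coordinates into $m=\lceil d/k\rceil$ groups of size at most $k$. In round $H-\delta_i+g$, each learner $i$ other than the root sends group $g$ of its subtree sum to its parent. In round $H+m+\delta_i+g$, learner $i$ sends group $g$ of the global average to its children.

All learners then hold the exact average after at most $2(H+m)$ rounds. Thus (1) holds, and this is the only property of the averaging step used in Appendix A. ∎
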